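# A dichotomy for closed-form solution of tropical optimization problems under arbitrary linear constraints, with application to scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the function $q^-x(Hx)^-p$ over the max-plus semifield, subject to a fixed finite system of homogeneous linear equations and inequalities in unknown vectors. The system may contain any sums and products of given matrices, and a matrix may occur in it any number of times. We prove that every such system is of one of two kinds, and that an algorithm decides which. For the first kind, the greatest solution below a given vector, and hence the minimum, is given by a fixed matrix expression based on sparsification. The expression has depth $O(\log^2 n)$ in the dimension $n$ and takes $O(n^3\log n)$ operations. For the second kind, every formula for the minimum built from maxima, sums, scalings and comparisons has depth $\Omega(n)$, whatever its size, while an enumeration of sparsified matrices attains depth $O(n\log n)$. No complexity-theoretic hypothesis is used. In application to just-in-time scheduling, we show that the closed form known for start-finish, start-start and finish-start constraints cannot be extended to finish-finish constraints.

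## 1. Introduction

Many optimization problems of tropical algebra can be solved by a single matrix expression that is valid in all dimensions. Such direct solutions have been found for problems in scheduling and location analysis, among others [4, 10]. Krivulin [11] minimizes the span-type function $q^-x(Ax)^-p$, describes all minimizers by matrix sparsification, and applies the result to projects with three types of precedence constraints. He proposes the extension of these techniques to other problems as a direction of research.

It is natural to ask how far direct solutions can reach. The published results known to us either treat one system of constraints at a time, or treat all two-sided systems together. The latter are solved by enumerating sparsified matrices [12], or through their equivalence with mean payoff games [1, 8, 14], for which a quasipolynomial algorithm has recently been announced [16]. These results do not say which systems have a closed form.

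The main obstacle is that matrices repeat. Even the equation $y=Ax$ uses $A$ once in an upper and once in a lower bound, and the solution in [11] depends on the two being the same matrix. The effect of repetition can be delicate. The system $x\le Ax$, $x\le A^2x$ has a closed form, whereas the similar system $x\le A^2x$, $x\le A^3x$ has none (Example 2).

The purpose of this paper is to answer the question for every finite homogeneous linear system over the max-plus semifield. Theorem 6 shows that the depth of a solution formula is either $O(\log^2n)$ or $\Omega(n)$, with nothing in between. It also gives an algorithm that tells the cases apart and, in the first case, produces the formula.

Several ideas come from earlier work. The closest in method is the classification of $\mathcal{EL}$ queries by Lutz and Sabellek [13], who extract Boolean gates from branching minimal witnesses. Their inferences run in one direction along an edge, whereas ours run in both, so that gates with a common input can disturb each other. Sections 5.1 and 6 overcome this difficulty. Witnesses of bounded branching rank are evaluated by repeated linearization, as in [6]. Lemma 2 adapts the splitting of walks at their lowest point from [2], and Lemma 4 is in the spirit of [9]. Lower bounds by counting linear pieces go back to [15], and the folding map is used for this purpose in [17].

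Section 2 collects preliminary results, and Section 3 states the problem and the main theorem. Section 4 defines the two kinds of systems, which are examined in Sections 5 and 6. Section 7 treats scheduling.

## 2. Preliminary results

### 2.1. Tropical algebra and formulae

We work over $\mathbb R_{\max}=\mathbb R\cup\{\mathbb 0\}$, where $\mathbb 0=-\infty$ (see [3, 4]). We write $\oplus=\max$, $\wedge=\min$ and $(Ax)_i=\max_j(a_{ij}+x_j)$. Intermediate quantities may equal $+\infty$, with $\mathbb 0$ absorbing in sums. A vector is *regular* if all its entries are real. For a nonzero vector $p$, put
$$y^-p=\max\{p_i-y_i:\ p_i\ne\mathbb 0\}.$$

A *formula* is built from inputs and constants by binary maxima and sums, multiplication by nonzero real constants, and tests "if $a\ge b$ then $c$ else $d$". Its *depth* is the greatest number of nested operations. Its size is not restricted.

A product of matrices of order $n$ has depth $O(\log n)$, and a Kleene star has depth $O(\log^2n)$. Hence every fixed expression in sums, products, conjugate transposes, traces, stars and sparsifications has depth $O(\log^2n)$. A lower bound $\Omega(n)$ excludes all such closed forms.

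**Lemma 1.** *For $s\in[0,1]$, let $u_0=s$, $v_0=0$ and*
$$u_k=\max(u_{k-1},\,v_{k-1}+2^{-k}),\qquad v_k=\min(u_{k-1},\,v_{k-1}+2^{-k}).\tag{1}$$
*If formulae of depth $d$ in the variable $s$ compute $u_m$ and $v_m$, then $d=\Omega(m)$.*

*Proof.* Since $u_k-v_k=|u_{k-1}-v_{k-1}-2^{-k}|$, the function $u_m-v_m$ has $2^m$ linear pieces. On the other hand, $[0,1]$ splits into at most $12^d$ intervals, possibly points, on each of which a formula of depth $d$ is affine or an infinite constant. Indeed, an operation has at most four arguments, and it cuts each interval of their common refinement into at most three parts. ∎

### 2.2. Closure by matrix sparsification

**Lemma 2.** *Let $W\in\mathbb R_{\max}^{N\times N}$, and let $g,h$ be vectors over $\mathbb R\cup\{\pm\infty\}$. The least solution of*
$$y=h\wedge(Wy\oplus g)\tag{2}$$
*can be computed in depth $O(\log^2N)$ with $O(N^3\log N)$ operations. The same holds for the greatest solution if no entry of $h$ is $+\infty$.*

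*Proof.* Replace $g$ by $g\wedge h$, and first assume $h<+\infty$. If $h_i=\mathbb 0$, then $y_i=\mathbb 0$, and we clear row and column $i$. For the other indices, the substitution of $y_i-h_i$ for $y_i$ reduces the equation to the case where all $h_i=0$.

For a walk $\pi$ from $i$ to $j$ in the graph of $W$, let $a(\pi)$ be its weight, and let $b(\pi)\le0$ be the least weight of an initial segment. Put $f_\pi(t)=\min(b(\pi),a(\pi)+t)$. Every solution satisfies $y_i\ge f_\pi(y_j)$, and the least one is $y_i=\sup_\pi f_\pi(g_j)$.

Call a walk *rising* if all initial segments have nonnegative weight, and *falling* if all terminal segments have nonpositive weight. Every walk is a falling walk followed by a rising one.

Let $\widehat X$ be the matrix $X$ with its negative entries replaced by $\mathbb 0$. Start with $R=I\oplus\widehat W$ and $F=I\oplus(W\wedge0)$, and repeat $\lceil\log_2N\rceil$ times the simultaneous assignment
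$$R\leftarrow\widehat{RF}\,R,\qquad F\leftarrow F\,(RF\wedge0).$$
After $k$ steps, the following hold for walks from $i$ to $j$:

- If $R_{ij}\neq\mathbb 0$, some rising walk has $a\ge R_{ij}$. If $F_{ij}\neq\mathbb 0$, some walk has $b\ge F_{ij}$.
- Rising walks with at most $2^k$ edges have $a\le R_{ij}$, and falling ones have $a\le F_{ij}$.

The first statement follows by concatenation. For the second, halve the walk. Then split the second half of a rising walk, or the first half of a falling walk, into its falling and rising parts.

For the greatest solution, call $z$ a *pump* if the entry $(z,z)$ of $\widehat{(\widehat WF)}R$ is not $\mathbb 0$. For the least solution, call $z$ a pump if $R_{zz}>0$ and $(FRg)_z\ne\mathbb 0$. Repeating the corresponding rising closed walk shows that $y_z=0$ at a pump. Conversely, rotation to the lowest point finds a pump on every simple cycle of nonnegative weight in the first case. In the second case it finds one on every simple cycle of positive weight from which the support of $g$ is reachable.

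Let $g'$ equal $0$ at pumps and $g$ elsewhere. We claim that $y_i$ is the maximum of $f_\pi(g'_j)$ over simple walks $\pi$ from $i$. Only the upper bound needs proof.

- For the least solution, take a walk that ends in the support of $g$, and examine its first cycle. Delete the cycle if its weight is nonpositive, and repeat. Otherwise stop the walk at a pump on it. Neither change lowers the value.
- For the greatest solution with $y_i\ne\mathbb 0$, follow edges with $y_l\le w_{ll'}+y_{l'}$ until $y_l\le g_l$ or a cycle closes. Such a cycle has nonnegative weight, and we stop at a pump on it.

Splitting $\pi$ into its falling and rising parts now gives $y=F(0\wedge Rg')$.

It remains to allow $+\infty$ for the least solution. Replace it by a number $\Lambda$. The resulting solution $y^\Lambda$ is nondecreasing and continuous in $\Lambda$, and tends to $y$. Each finite entry is an entry of $g$ or $h$ plus the weight of a simple walk. Let $\Lambda_0$ exceed $N$ times the largest modulus of the finite data. For $\Lambda>2\Lambda_0$, an entry therefore either lies in a fixed finite set of values not above $\Lambda_0$, or is at least $\Lambda-\Lambda_0$. By continuity, it is constant in the first case and tends to $+\infty$ in the second. One value of $\Lambda$ and one test thus determine $y$. ∎

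### 2.3. Two combinatorial lemmas

The empty tree has *rank* $0$. A rooted tree has rank at most $k$ if it has a path from the root, finite or infinite, such that all subtrees hanging off the path have rank at most $k-1$. A *fork* in a coloured tree is a node with two incomparable descendants of its own colour.

**Lemma 3.** *A tree with at most $\kappa$ colours and no fork has rank at most $\kappa$.*

*Proof.* The nodes with the colour of the root lie on one path. The subtrees hanging off this path use fewer colours, and induction applies. ∎

**Lemma 4.** *Let $G$ be a binary operation on a finite set, with $G(o,o)=o$. Let $\mathcal K$ be a subset such that $G(x,o),G(o,x)\in\mathcal K$ for all $x\in\mathcal K$. There are operations $G'(x,y)$ and $\nu(x)$, composed from $G$ and $o$ and using each variable once, such that*
$$G'(o,o)=\nu(o)=o,\qquad\nu(\mathcal K)\subseteq\mathcal K,\qquad G'(\nu x,o)=G'(o,\nu x)=\nu x.$$

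*Proof.* Choose $m\ge2$ such that $\phi^{2m-1}=\phi^{m-1}$ for all self-maps $\phi$ of the set. Put $e(x)=G(x,o)$, $G_1=e^{m-1}\circ G$ and $f(x)=G_1(o,x)$. Take $\nu=f^m$ and $G'(x,y)=G_1(x,f^{m-1}y)$. Since $\nu x$ lies in the range of $e^{m-1}$, we have $G'(\nu x,o)=e^m\nu x=\nu x$. Also $G'(o,\nu x)=f^{2m}x=\nu x$. ∎

## 3. Tropical optimization problems

A *term* is a product of matrix symbols, possibly empty, applied to an unknown vector. A *system* $\Sigma$ is a finite list of inequalities between sums of terms. An equation counts as two inequalities.

The system is fixed, and its matrix symbols stand for arbitrary $n\times n$ matrices over $\mathbb R_{\max}$. Constants in asymptotic estimates depend on $\Sigma$. We stack all unknowns into one vector $x$.

The solutions are closed under scaling and bounded suprema. Hence, for every vector $h$ over $\mathbb R_{\max}$, there is a greatest solution $\Pi(h)\le h$. The map $\Pi$ describes the solution set completely, since the solutions are exactly the vectors $\Pi(h)$.

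Given a square matrix $H$, a nonzero vector $p$ and a regular vector $q$, we consider the problem
$$\text{minimize}\quad q^-x\,(Hx)^-p\qquad\text{subject to}\quad\Sigma,\tag{3}$$
where the product is tropical. We admit all nonzero solutions $x$, and set the minimum to $+\infty$ if there are none. When $\Sigma$ has a regular solution, $\Pi(q)$ is regular, and restriction to regular vectors does not change the minimum. For the empty system, the next lemma gives the minimum found in [11].

**Lemma 5.** *The minimum in (3) is $\Delta=(H\Pi(q))^-p$. If it is finite, the minimizers are the tropical multiples of those vectors $x=\Pi(h)$, $h\le q$, that satisfy $(Hx)_i\ge p_i-\Delta$ for all $i$.*

*Proof.* Scale a solution so that $q^-x=0$. Then $x\le\Pi(q)$, and its objective value $(Hx)^-p$ is at least $\Delta$. A solution $x\le q$ with the stated property has value at most $\Delta$, and $\Pi(q)$ is such a solution. Conversely, every minimizer has this property after scaling. ∎

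**Theorem 6.** *There is an algorithm that classifies every system $\Sigma$ as tame or wild, so that the following hold.*

1. *If $\Sigma$ is tame, then $\Pi(h)$ is a fixed composition of matrix-vector products, entrywise operations and the closures of Lemma 2. Both $\Pi(h)$ and $\Delta$ are computed in depth $O(\log^2n)$ with $O(n^3\log n)$ operations.*
2. *If $\Sigma$ is wild, then any formulae that compute $\Delta$, or $\Pi(q)$ for all regular $q$, have depth $\Omega(n)$.*
3. *For every $\Sigma$, depth $O(n\log n)$ suffices.*

The depth in part 1 cannot be lowered in general. For the system $Bx\le x$, the map $\Pi$ computes shortest paths. Their length can have $n^{\Omega(\log n)}$ linear pieces when the weights are affine in one parameter [5, 7]. The count in Lemma 1 then gives depth $\Omega(\log^2n)$.

## 4. Analysis and characterization of systems

### 4.1. Level sets

Let $Q$ consist of the unknowns, the terms of $\Sigma$, and all their suffixes. We allow a separate bound $h_t$ for each $t\in Q$. This changes the depth by only $O(\log n)$, because $Wx\le h$ is equivalent to $x_j\le\min_i(h_i-w_{ij})$. Under this conversion, finite bounds on all terms give finite bounds on the unknowns. Conversely, bounds on the unknowns induce bounds on all terms. We write $\Pi_t$ for the value of $t$ at the greatest solution.

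A *type* is a set $T\subseteq Q$ that meets the right side of every inequality whose left side it meets. Unions of types are types. For $T\subseteq Q$, let $T^+$ be $T$ without the unknowns, and put
$$AT=\{At\in Q: t\in T\},\qquad A^{-1}T=\{t\in Q: At\notin Q\text{ or }At\in T\}.$$
Thus $AT'\subseteq T$ is equivalent to $T'\subseteq A^{-1}T$.

A *structure* is a locally finite digraph with edges $i\xrightarrow{A}j$ labelled by matrix symbols, and with a *list* $L(i)\subseteq Q$ at each vertex. We call $i$ a parent of $j$, and $j$ a child of $i$. A *model* assigns types $X(i)\subseteq L(i)$ so that
$$X(i)^+=\bigcup_{i\xrightarrow{A}j}AX(j).$$
The set $AX(j)$ is the *contribution* of the child $j$. Unions of models are models, so there is a greatest model $\tau$.

Given matrices and bounds define the *level structure*. Its vertices are the pairs $(i,\lambda)$ with $\lambda\in\mathbb R$. It has an edge $(i,\lambda)\xrightarrow{A}(j,\lambda-a_{ij})$ whenever $a_{ij}\neq\mathbb 0$, and its lists are $\{t:(h_t)_i\ge\lambda\}$.

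The level sets of a solution form a model. Conversely, a model gives the solution $(x_t)_i=\sup\{\lambda:t\in X(i,\lambda)\}$. Therefore,
$$\tau(i,\lambda)=\{t:(\Pi_t)_i\ge\lambda\}.\tag{4}$$

### 4.2. Families and supplies

A *family* is a union-closed collection of subsets of $Q$ that contains $\emptyset$. Its largest member is denoted by $\max\mathcal O$. The join $\mathcal F\vee\mathcal G$ consists of all pairwise unions, and $A\mathcal O=\{AT:T\in\mathcal O\}$. Put
$$[L,\mathcal F]=\{\text{types }T\subseteq L:\ T^+\in\mathcal F\}.$$

Let $\mathcal F_\top$ be the greatest family with $\mathcal F_\top=\bigvee_AA[Q,\mathcal F_\top]$. The *supplies* are the families generated from $\{\emptyset\}$ and $\mathcal F_\top$ by joins and by the maps $\mathcal F\mapsto A[L,\mathcal F]$. They are all contained in $\mathcal F_\top$.

**Lemma 7.** *For every supply $\mathcal F$, a finite structure can be attached below a vertex so that its possible total contributions to that vertex are exactly the members of $\mathcal F$.*

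*Proof.* In any model, the family generated by the sets $X(i)^+$ is a subsolution of the equation for $\mathcal F_\top$. So all types in a model belong to $[Q,\mathcal F_\top]$.

Consider the structure with vertex set $[Q,\mathcal F_\top]$, full lists, and edges $T\xrightarrow{B}T'$ whenever $BT'\subseteq T$. Both the identity labelling and the empty labelling are models. To realize $\mathcal F_\top$, attach a separate copy of it by an $A$-edge to $T$, for each $A$ and $T$.

A join is realized by attaching both structures. The family $A[L,\mathcal F]$ is realized by an $A$-child with list $L$ that carries the structure for $\mathcal F$. ∎

### 4.3. Schemes and gates

A *scheme* is a finite tree directed towards an output node. Its leaves are input *slots*. Every other node $v$ has a list $L_v$ and a supply $\mathcal C_v$. Every arc has a matrix symbol and is declared *forward* or *backward*.

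A node with forward inputs $(A_k,\mathcal O_k)$ and backward inputs $(B_l,T_l)$ computes
$$\mathcal O_v=\Big[L_v\cap\bigcap_lB_l^{-1}T_l,\ \ \mathcal C_v\vee\bigvee_kA_k\mathcal O_k\Big].\tag{5}$$
It sends $\mathcal O_v$ along a forward arc, and $\max\mathcal O_v$ along a backward arc. All these operations are monotone. A constant input can be absorbed into the list or, if it has the form $[L,\mathcal F]$ with $\mathcal F$ a supply, into the supply.

A scheme defines a structure. The sender becomes a child of the receiver on a forward arc, and a parent of the receiver on a backward arc. Each node gets a private copy of the structure for $\mathcal C_v$ from Lemma 7.

A backward arc from $u$ to $v$ with symbol $A$ is *saturated* if $v$ has no forward input and
$$A[L_v,\mathcal C_v]\subseteq\mathcal C_u.$$
When $u$ is a slot, $\mathcal C_u$ means the supply of the output node. Saturation says that the receiver can contribute nothing that the sender does not already have.

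**Definition.** A *backward gate* is a scheme with two backward slots and all backward arcs saturated, together with types $T_0\subsetneq T_1$, such that inputs $T_a,T_b$ give the output $\max\mathcal O=T_a\cup T_b$ for all $a,b\in\{0,1\}$.

A *forward gate* is a scheme $G$ with two slots and only forward arcs, together with a family $\beta=[L,\mathcal F]$, where $\mathcal F$ is a supply and $T=\max\beta\ne\emptyset$. We require that $G(\beta,\beta)=\beta$, and that neither $G(\gamma,\beta)$ nor $G(\beta,\gamma)$ contains $T$ when $\gamma\subseteq\beta$ is a family with $T\notin\gamma$.

The system is *wild* if it has a gate of either kind, and *tame* otherwise.

This property is decidable. For a scheme with at most two slots, record its input-output table, the supply of its output node, and the families $A[L_v,\mathcal C_v]$ required at its backward slots. There are finitely many possible records. The record of a scheme, and the saturation of the inner arcs entering its output node, are determined by the data at that node and the records of the subschemes entering it. A finite closure computation therefore lists all records that occur.

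## 5. Solution for tame systems

### 5.1. Alternating procedure

In any structure, put $L_0=L$. Given $L_r$, let $\mathcal O_r$ be the greatest solution of
$$\mathcal O(i)=\Big[L_r(i),\ \bigvee_{i\xrightarrow{A}j}A\mathcal O(j)\Big],\tag{6}$$
and write $\mathcal F_r(i)=\bigvee_{i\xrightarrow{A}j}A\mathcal O_r(j)$. Then let $L_{r+1}$ be the greatest solution of
$$Y(j)=\max\Big[L_r(j)\cap\bigcap_{i\xrightarrow{A}j}A^{-1}Y(i),\ \mathcal F_r(j)\Big].\tag{7}$$

By local finiteness, both are limits of decreasing iterations that stabilize at each vertex. Starting the first iteration from $[Q,\mathcal F_\top]$ shows that each $\mathcal F_r(i)$ is a supply. The sequences $L_r$ and $\mathcal O_r$ decrease, and every edge $i\xrightarrow{A}j$ satisfies
$$A[L_r(j),\mathcal F_r(j)]\subseteq\mathcal F_r(i).\tag{8}$$

If $\tau\subseteq L_r$, then the families $\{\emptyset,\tau(i)\}$ form a subsolution of (6), and so $\tau$ is a subsolution of (7). Thus $\tau\subseteq L_r$ for all $r$. If $L_{r+1}=L_r$, then (6) and (7) give the two inclusions in the definition of a model, so $L_r=\tau$.

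**Lemma 8.** *If $\Sigma$ has no backward gate, there is a number $r_0$, depending only on $\Sigma$, such that $L_{r_0}=\tau$ in every structure.*

*Proof.* For $r\ge1$ and a vertex $j$, we describe two finite trees of operations (5). Their nodes carry the lists $L_r$.

**(B$_r$)** Unfold (7) along parents, with the constant values $L_r$ at the cut, and treat the families of all children as forward inputs. The inputs $\mathcal O_{r-1}$ give the result $L_r(j)$. For a deep enough cut, the inputs $\mathcal O_r$ give $L_{r+1}(j)$.

**(F$_r$)** Unfold (6) along children, with the constant values $\mathcal O_r$ at the cut, and treat the sets at all parents as backward inputs. The inputs $L_r$ give $\mathcal O_r(j)$. For a deep enough cut, the inputs $L_{r+1}$ give $\mathcal O_{r+1}(j)$. Here we use that, by (7), a member of $\mathcal O_r(j)$ is contained in $\bigcap A^{-1}L_{r+1}(i)$ exactly when it is contained in $L_{r+1}(j)$.

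In each tree, call the first inputs and result *old*, and the second *new*. Suppose that a function $\phi$ distinguishes the old result from the new one. Switch the inputs from old to new one at a time, in order of increasing depth. Some switch changes the value of $\phi$.

Freeze all the other inputs at that moment. This leaves a path-shaped scheme whose composition with $\phi$ distinguishes the old and new values of one input. In case (B$_r$), we also join the new value of this input, multiplied by its matrix symbol, to the supply of its receiver. This affects neither of the two results.

Now assume $L_{r+1}(j)\ne L_r(j)$. Start with the identity as $\phi$, and apply the construction successively to (B$_r$), (F$_{r-1}$), (B$_{r-1}$), …, (B$_1$). We obtain one long path. Feed it with the old and the new value of its last input. The two values sent by each node are then nested and distinct.

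All backward arcs of the path are saturated. Consider a sender in a tree (B$_k$). Its supply contains $\mathcal F_k$. Its receiver is either a shallower node of the same tree, whose inputs have all been switched, or the deepest path node of (F$_k$). In both cases the receiver has no forward input on the path, a list contained in $L_k$, and a supply contained in $\mathcal F_k$. So (8) applies.

If $r$ exceeds a constant depending on $\Sigma$, the roots of two trees (B$_k$) have the same supply and send the same pair $T_0\subsetneq T_1$. The part of the path between them fixes $T_0$ and $T_1$ and contains a forward arc. Duplicate this arc together with everything before it. Since the join of two nested families is the larger one, the resulting scheme is a backward gate. ∎

### 5.2. Witnesses of bounded rank

A nonempty type $T$ belongs to $\mathcal O_r(i)$ exactly when the tree obtained by unfolding $i$ along children, with the lists $L_r$, has a model with root type $T$. Among such models there is a pointwise minimal one, since local finiteness makes the intersection of a chain of models a model. Its nodes with nonempty types form a tree, which we call a *forward witness*.

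Next, unfold $j$ along parents. Evaluate (7) on a finite subtree containing the root, ignoring the missing parents. Some subtree gives the value $L_{r+1}(j)$, and we call a minimal one a *backward witness*.

**Lemma 9.** *If $\Sigma$ is tame, all witnesses have rank at most a number $\kappa$ that depends only on $\Sigma$.*

*Proof.* By Lemma 3, it suffices to colour witnesses with boundedly many colours so that a fork yields a gate.

In a forward witness $X$, colour a node $v$ by the family of root types of all models $X'\subseteq X$ on the subtree at $v$. This is the solution of (6) on that tree with the lists $X$, and its largest member is $X(v)$.

Take a fork $v,v_1,v_2$ of colour $\beta$. Make $v_1,v_2$ slots, use the lists $X$, and absorb the side branches into supplies. The resulting scheme has $G(\beta,\beta)=\beta$. By minimality, a model $X'\subseteq X$ with $X'(v)=X(v)$ coincides with $X$ below $v$. In particular, it has the type $\max\beta$ at both $v_1$ and $v_2$. Hence $G$ is a forward gate.

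In a backward witness with root value $Y$, colour $v$ by three items: its supply $\mathcal F_r(v)$, its value $\alpha(v)$, and the collection $\mathcal K(v)$ of those subsets of $Q$ whose substitution for $\alpha(v)$ gives a root value not contained in $Y$.

A fork gives a scheme $G$ with backward arcs only. All of them are saturated, by (8) and the equality of the three supplies. With $o=\alpha$ and the common collection $\mathcal K$, the hypotheses of Lemma 4 hold. Clearly $\alpha\notin\mathcal K$. Moreover $Q\in\mathcal K$ by minimality, because substituting $Q$ at $v_1$ amounts to deleting its subtree.

Put $T_0=\alpha$ and $T_1=\nu(Q)$. Then $T_1\supseteq\nu(\alpha)=T_0$ and $T_1\in\mathcal K$, so $T_0\subsetneq T_1$. The scheme $G'$ returns $T_0$ on $(T_0,T_0)$ and $T_1$ on the two mixed inputs. After we intersect the list of its output node with $T_1$, it also returns $T_1$ on $(T_1,T_1)$. Composition and reduction of lists preserve saturation, so this is a backward gate. ∎

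### 5.3. Representation of the solution in closed form

*Proof of Theorem 6, part 1.* By Lemma 8, it suffices to compute $\mathcal O_r$ from $L_r$, and $L_{r+1}$ from $\mathcal O_r$, on the level structure. We use two finite collections of inference rules.

- A forward rule concludes $T\in\mathcal O_r(i)$ for a nonempty type $T$. It is given by a set of pairs $(A_l,T_l)$, with nonempty types $T_l$, such that $T^+=\bigcup_lA_lT_l$. Its side condition is $T\subseteq L_r(i)$. Its $l$th premise is that some $A_l$-child $j$ has $T_l\in\mathcal O_r(j)$.
- A backward rule concludes $L_{r+1}(j)\subseteq Y$. It is given by a set of pairs $(A_l,Y_l)$. Its side condition is that every member of $\mathcal O_r(j)$ contained in $\bigcap_lA_l^{-1}Y_l$ is contained in $Y$. Its $l$th premise is that some $A_l$-parent $i$ has $L_{r+1}(i)\subseteq Y_l$.

We proceed in stages $0,\dots,\kappa$, where stage $0$ contains no statements. At stage $k$, a rule may take one premise from stage $k$ and must take all others from stage $k-1$. For forward rules, stage $k$ is the greatest set of statements each of which is justified in this way. For backward rules, it is the least set closed under such inferences.

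All these statements are true. The forward ones generate a subsolution of (6), and the backward ones follow from (7) by induction. A witness of rank at most $k$ puts its statement into stage $k$, with the distinguished premises taken along its path. By Lemma 9, stage $\kappa$ contains all true statements.

It remains to translate the stages into vectors. Inductively, each statement $t\in L_r(i,\lambda)$, and each forward statement of a given stage, holds for the levels $\lambda\le y_i$, for some vector $y$. Each backward statement holds for the levels $\lambda>-y_i$. In both encodings, disjunction is $\oplus$ and conjunction is $\wedge$. The existence of a suitable child is encoded by $Ay$, and that of a suitable parent by $A^Ty$.

A stage is therefore the greatest or least solution of a system
$$y_a=g_a\oplus\bigoplus_{A,b}\big(h_{a,A,b}\wedge Ay_b\big),$$
with $A^T$ in place of $A$ for backward rules. The indices range over fixed finite sets, and the vectors $g$ and $h$ are fixed expressions in vectors already computed. One additional unknown per bracket brings the system to the form (2), with $N=O(n)$.

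In the forward case, every unknown can be capped by the vector that encodes $T\subseteq L_r$. Since $T\ne\emptyset$, this vector has no entry $+\infty$. Thus Lemma 2 applies in both cases. After $2\kappa r_0$ applications, equality (4) gives $\Pi(h)$, and Lemma 5 gives $\Delta$. ∎

## 6. Solution for wild systems

### 6.1. From circuits to matrices

Regard (1) as a circuit with two inputs and $2m$ operations. Its connections carry the weights $0$ or $2^{-k}$. All values lie in $[0,2]$, and every path has total weight below $1$.

We replace each input and operation by a *block*, that is, a finite structure of bounded size with an output vertex. To connect an output to a slot, we add the edge of that slot with this output as its end. A slot may receive several outputs.

Edges inside a block get the matrix entry $0$. A connection of weight $c$ gets the entry $c$ at a forward slot and $-c$ at a backward slot. All other entries are $\mathbb 0$. A vertex with list $L$ gets the bounds $10$ for terms in $L$ and $-10$ for the rest, except in the input blocks as specified below.

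The level structure has a copy of each block at each level. The copy at level $\lambda$ reads its inputs at the levels $\lambda-c$. Call a copy *true* if the corresponding circuit value is at least its level. A copy of a maximum is true when one of its inputs is, and a copy of a minimum when both are.

Fix a copy at a level in $[-1,3]$. Its *cone* consists of itself and all copies that it reads, directly or indirectly. Only the cone and the copies that directly or indirectly read it will matter. Their levels lie in $(-10,10)$, so their lists are as prescribed. We shall establish the following property, for a fixed type $T$.

**(∗)** The greatest model contains $T$ at the output vertex of the fixed copy if and only if this copy is true.

By (4), each circuit value is then the minimum of $\Pi_t$, $t\in T$, at the output vertex of its block. The dimension is $n=O(m)$, and it can be increased by isolated vertices. All bounds are finite. Formulae of depth $d$ for $\Pi(q)$ therefore give formulae of depth $d+O(\log n)$ for $u_m$ and $v_m$, so $d=\Omega(n)$ by Lemma 1.

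Taking $H=I$ and unit vectors $p$ in Lemma 5 transfers this bound to $\Delta$. Thus part 2 of Theorem 6 follows from the next two lemmas.

### 6.2. Backward gates

**Lemma 10.** *If $\Sigma$ has a backward gate, there are blocks with property (∗).*

*Proof.* Use the gate as the block of every operation, and put $T=T_1$. For a maximum, connect one input to each slot. For a minimum, connect both inputs to both slots, which amounts to intersecting them in (5).

An input with value $a$ is one node with the supply $\mathcal F_\top$. Its bounds are $10$ on $T_0$, $a$ on $T_1\setminus T_0$, and $-10$ elsewhere. Evaluation of (5) on the cone then gives $T_1$ at the outputs of true copies and $T_0$ at the others. All backward arcs are saturated.

Let $X$ be any model. First, every relevant node $v$ with a backward input satisfies $X(v)\in[L_v,\mathcal C_v]$. To see this, use induction in reverse order of evaluation. Apart from its private structure, the children of $v$ are its receivers along backward arcs, and by saturation their contributions lie in $\mathcal C_v$.

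Consequently, at every node of the cone, the receivers contribute only members of its supply. Induction in order of evaluation now gives $X(v)\in\mathcal O_v$ throughout the cone. Hence false copies have output types contained in $T_0$.

Conversely, give the type $\max\mathcal O_v$ to each output vertex of the cone and to each sender along a backward arc in the cone. Decompose this type according to (5). Its forward inputs are private, so we can give them the required members of their families and continue in the same way. Lemma 7 realizes the required members of the supplies.

Every receiver along a backward arc now has a type in its family (5), so its contribution is contained in the type of its sender. No vertex of the cone has a parent outside it. With empty types outside the cone, we obtain a model that has $T_1$ at the outputs of all true copies in the cone. ∎

### 6.3. Forward gates

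With a forward gate, a true output contributes to every block that reads it. A false block may be unable to accept this contribution, and would then switch the output off. We show that either this can be avoided, or the interference itself yields a backward gate.

**Lemma 11.** *If $\Sigma$ has a forward gate and no backward gate, there are blocks with property (∗).*

*Proof.* Let $G,\beta,T$ be as in the definition, and let $\mathcal K$ consist of the subfamilies of $\beta$ that omit $T$. Apply Lemma 4 to the subfamilies of $\beta$, with $o=\beta$, and realize $G'$ and $\nu$ as structures.

The gate $G$ has a model with type $T$ at the output and at both slots. Indeed, $T\in G(\beta,\beta)$, and a slot type $T'\ne T$ would violate the definition with $\gamma=\{\emptyset,T'\}$. So $G'$ and $\nu$ also have such models, which we call *full*.

The *family* of a finite structure with a marked output is the set of output types of its models. Call $\alpha$ *available* if $\alpha=\nu(\gamma)$ for the family $\gamma\in\mathcal K$ of some finite structure. Then $\alpha\in\mathcal K$ is itself the family of a finite structure. Let $G'_\alpha$ be $G'$ with a private copy of this structure connected to each slot.

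Put $\mathcal N_0=\beta$. Let $\mathcal N_{k+1}$ consist of those $T'\in\mathcal N_k$ for which, at either slot, $G'_\alpha$ can accept one additional child of type $T'$ in a model with output type in $\mathcal N_k$. These are decreasing families. Denote their limit by $\mathcal N(\alpha)$.

*Step 1: some available $\alpha$ has $T\in\mathcal N(\alpha)$.* Suppose not. We construct pairs $D_l,D_l'$ of finite structures with a common graph, such that $D_l$ admits the output type $T$, while the family $\gamma_l$ of $D_l'$ lies in $\mathcal K$.

Let $D_0$ have the family $\beta$, and let $D_0'$ be $D_0$ with empty lists. Given the $l$th pair, put $\alpha=\nu(\gamma_l)$ and choose $k\ge1$ with $T\notin\mathcal N_k$. Then proceed as follows.

1. Take a new structure with family $\beta$. Its output will be the output of the new pair.
2. Connect this output to the first slot of one copy of $G'$ and to the second slot of another. Do the same with the outputs of these copies, up to height $k$.
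3. Connect to every slot of every copy a private $\nu$, fed by a private copy of $D_l$ or $D_l'$, respectively.

The full models show that $D_{l+1}$ admits $T$. The family of $D_{l+1}'$ is $\mathcal N_k$, which lies in $\mathcal K$.

Thus the greatest models of $D_l$ and $D_l'$ differ at the output. The two structures differ only in the lists of the innermost copies of $D_0$. A walk from the output to such a copy must go up to a parent and later down to a child, at least $l$ times in succession.

By (6) and (7), however, $L_r$ at a vertex depends only on the lists reachable by $r$ upward runs, each followed by a downward run. For $l>r_0$, this contradicts Lemma 8.

*Step 2: the blocks.* Fix $\alpha$ from Step 1, and use $G'_\alpha$ for every operation. For a minimum, connect one input to each slot. For a maximum, connect both inputs to both slots. An input with value $a$ is a structure with family $\beta$, in which the bound $10$ at the output is replaced by $a$.

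We have $G'(\alpha,\beta)=G'(\beta,\alpha)=\alpha$ and $G'(\beta,\beta)=\beta$. By induction over the cone, every model therefore has output types in $\beta$, and in $\alpha$ at false copies. Such types do not contain $T$ at false copies.

For the converse, we construct a model in the order of the circuit, keeping all output types in $\mathcal N(\alpha)$.

- A true input copy in the cone gets the output type $T$. All other input copies are empty.
- A true operation copy in the cone gets the full model. Each of its slots reads an output of type $T$, and any other output read there is contained in $T$.
- For any other operation copy, and for each nonempty type that it reads, the definition of $\mathcal N(\alpha)$ provides a model that accepts this type and has its output in $\mathcal N(\alpha)$. We take the union of these models.

Only the cone and the copies that directly or indirectly read it become nonempty, so all lists are respected. The result is a model with type $T$ at the output of each true copy in the cone. ∎

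### 6.4. Enumeration of sparsified matrices

*Proof of Theorem 6, part 3.* We follow the method of [11, 12], with a separate unknown $x_t$ for each term. In each inequality $x_{At}\le Ax_t$, keep one entry per row of $A$. In each row of each inequality of $\Sigma$, keep one term on the right. Retain the inequalities $Ax_t\le x_{At}$.

The solution set is the union of the solution sets of these $2^{O(n\log n)}$ sparsified systems. Each has the form $Wx\le x$, $x\le h'$, where a selected entry $\mathbb 0$ sets the corresponding bound to $\mathbb 0$. Its greatest solution is $-y$, where $y$ is the least solution of $y=W^Ty\oplus(-h')$. Lemma 2 and a maximum over all selections give depth $O(n\log n)$. ∎

For a wild system, enumeration is thus optimal in depth up to a logarithmic factor.

**Example 1.** The system $x\le Ax\oplus y$, $x\le Ax\oplus z$ is tame. Its greatest solution has $y=h_y$ and $z=h_z$, and $x$ is obtained from (2) with $g=h_y\wedge h_z$.

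If the second $A$ is replaced by a new matrix $B$, the system becomes wild. Two entries in a row compute a maximum, and the two inequalities together compute a minimum. The bounds on $y$ and $z$ provide the inputs, so $\Pi$ evaluates the circuit (1).

**Example 2.** The system $x\le Ax$, $x\le A^2x$ is tame, because the first inequality implies the second. The system $x\le A^2x$, $x\le A^3x$ is wild.

To see this, join a minimum to one of its inputs by a path of length two and to the other by a path of length three. Join a maximum to each input by paths of both lengths. Give each path the weight of its connection, and give its interior vertices the bound $\mathbb 0$. Represent a circuit input by a vertex joined by paths of both lengths to a looped vertex whose bound is the input value, all with zero weights. With large bounds elsewhere, $\Pi$ evaluates (1).

## 7. Application to scheduling problems

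In the model of [11], the vectors $x$ and $y$ hold the start and finish times of $n$ activities. The start-finish, start-start and finish-start constraints, together with the deadlines, read
$$y=Ax,\qquad Bx\le x,\qquad Cy\le x,\qquad y\le f.$$
The objective is to minimize $\max_iy_i-\min_iy_i$ over regular schedules. Elimination of $y$ leaves $(B\oplus CA)x\le x$ and an upper bound, so the system is tame.

The fourth classical type of precedence, finish-finish, has the form $Ey\le y$. It makes the system wild, and the lower bound already holds for this particular objective.

**Theorem 12.** *Every formula for the minimum of $\max_iy_i-\min_iy_i$ over regular schedules with $y=Ax$, $Ey\le y$ and $y\le f$ has depth $\Omega(n)$. This holds even if the formula need only be correct for feasible projects in which $A$ has no zero rows or columns.*

*Proof.* Finite deadlines do not affect the minimum, since a schedule can be shifted. The matrix $E$ can impose any constraints $y_i\le y_j+c$.

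Take an activity for each value in (1), and two more activities $o$ and $\omega$. Impose $y_i\le y_o+a-5$ on an input $i$ with value $a$. For a minimum $i$ with inputs $j_1,j_2$ and weights $c_1,c_2$, impose $y_i\le y_{j_k}+c_k$ for $k=1,2$.

For a maximum $i$, add activities $e_1,e_2$ with $y_{e_k}\le y_{j_k}+c_k$. Choose the rows of $A$ so that
$$y_{e_1}=x_{e_1}\oplus x_i,\qquad y_{e_2}=x_{e_2},\qquad y_i=x_{e_1}\oplus x_{e_2}\oplus x_i.$$
These equalities say precisely that $y_i=y_{e_1}\oplus y_{e_2}$. All remaining activities have $y_i=x_i$.

Finally, let $i$ be the activity of $z\in\{u_m,v_m\}$, and impose $y_\omega\le y_i-5$. Every schedule satisfies $y_o-y_\omega\ge10-z$. In the latest schedule with $y_o=0$, equality holds, $o$ finishes last, and $\omega$ finishes first. The minimum is therefore $10-z$, and Lemma 1 applies with $n=O(m)$. ∎

## 8. Conclusions

For the span-type problem (3), the existence of a closed-form solution is a decidable property of the system of constraints. When a closed form exists, a bounded number of closures computed by sparsification provides one. Otherwise, enumeration of sparsified matrices has nearly the least possible depth.

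The lower bound concerns the nesting of formulae, and does not exclude polynomial-time iterative algorithms. We have not tried to reduce the constants $r_0$ and $\kappa$, which are very large, or to determine the complexity of the classification itself. These questions, and the analogous classification for the maximization problem of [11], remain open here.
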